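# THE PRINCIPLE OF LAGRANGE AND CRITICAL VALUES OF DEFINABLE PROBLEMS WITHOUT LIPSCHITZ CONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ioffe proved that a normal mathematical programming problem with locally Lipschitz data definable in an o-minimal structure has finitely many critical values. The Lipschitz assumption secures the principle of Lagrange, whose validity without it was left open. We remove this assumption: the definable cost and inequality constraint functions may be lower semicontinuous, and the other constraint functions continuous. We prove that every local solution is a critical point of the Lagrangian, provided that the multipliers take part in the passage to the limit, and that a normal problem has finitely many critical values in this sense. For Lipschitz data these notions of criticality and normality are the original ones. With fixed multipliers the principle can fail even in a normal semi-algebraic problem. Nevertheless, for definable problems with lower semicontinuous cost and continuous constraint mapping, it holds at every local solution for all right-hand sides outside a set of lower dimension.

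**Key words:** *principle of Lagrange, critical value, non-Lipschitz problem, subdifferential, coderivative scalarization, normal problem, o-minimal structure*

**Mathematics Subject Classification:** *49J52, 49J53, 90C30, 90C31, 90C46, 03C64*

## 1 Introduction

The principle of Lagrange proposes to search for solutions of a constrained problem among the critical points of a single function, the Lagrangian. Two things are needed for this to work: no solution should be missed, and the critical points should be few in some sense. Ioffe [9, Theorems 3.1 and 5.1] established both for normal problems with locally Lipschitz data definable in an o-minimal structure. Every local solution of such a problem is critical, and the cost takes finitely many values at critical points. He observed that Lipschitz continuity is needed only to guarantee the principle, and left open whether the principle survives without it, even when the cost is the only non-Lipschitz function.

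Many necessary conditions for non-Lipschitz problems are known. The fuzzy multiplier rules of Borwein, Treiman and Zhu [3] and of Ngai and Théra [13] allow lower semicontinuous cost and inequality constraint functions and continuous equality constraint functions. They involve a separate subgradient of each function, taken at its own point. The conditions in [12, Chapter 5] use normals to graphs and epigraphs, and those of Guo and Ye [6] concern a non-Lipschitz term in the cost. These results need no definability, but for non-Lipschitz constraints they do not provide a subgradient of the Lagrangian itself. The usual passage from normals to such subgradients is the scalarization formula of [7], which is a theorem about Lipschitz mappings.

Our main result (Theorem 5.1) extends Ioffe's theorem, together with the principle of Lagrange, to definable problems under the semicontinuity assumptions just listed. Every local solution is a limit of points at which a Lagrangian has a small Fréchet subgradient, and in a normal problem the cost takes finitely many values at all such limits. The multipliers are allowed to vary along the approximating sequence, and normality means that the limiting multiplier of the cost cannot vanish. For Lipschitz data this changes nothing, so the theorem contains that of [9]. The number of critical values is again uniformly bounded in definable families of normal problems (Theorem 5.2).

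Variation of the multipliers cannot be avoided: with fixed multipliers the principle fails in simple semi-algebraic problems. This failure is, however, exceptional. Theorem 5.3 shows that, if the constraint mapping is continuous, then for all right-hand sides outside a set of lower dimension every local solution satisfies the condition of [9] exactly as stated there.

The new part of these theorems is the principle of Lagrange. Once it is available, critical values are counted by the stratification argument of [1, 8]. Generic normality follows from the same argument; for smooth or Lipschitz constraint mappings, results of that type are in [2, 5, 9]. The principle itself comes from a chain rule for non-Lipschitz definable mappings (Theorem 4.3). This rule also gives a scalarization formula for the coderivative of an arbitrary continuous definable mapping.

Section 2 fixes the notation and proves a converse mean value lemma. In §3 we state the problem, define its critical points and give the counterexamples. The chain rule is proved in §4 and the main theorems in §5. All spaces are Euclidean and of finite dimension, and $B(x,r)$ denotes a closed ball.

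## 2 Subdifferentials and a Mean Value Lemma

Let $g:X\to\mathbb R\cup\{\infty\}$ be finite at $x$. The *Fréchet subdifferential* $\partial_Fg(x)$ consists of the vectors $x^*$ such that
$$g(u)\ge g(x)+\langle x^*,u-x\rangle+o(\|u-x\|).$$
The *limiting subdifferential* $\partial g(x)$ consists of the limits of sequences $x_k^*\in\partial_Fg(x_k)$ with $(x_k,g(x_k))\to(x,g(x))$. For the indicator of a closed set $Q$ these constructions give the normal cones $N_F(Q,x)$ and $N(Q,x)$.

A *supergradient* of a finite function $g$ at $x$ is an element of $-\partial_F(-g)(x)$. If $g$ has both a supergradient and a Fréchet subgradient at $x$, then it is differentiable there and both are equal to $\nabla g(x)$.

We use the following standard facts [14]. The mapping $N(Q,\cdot)$ has closed graph. The mapping $\partial g$ is closed with respect to convergence of $(x_k,g(x_k))$. If $g$ is lower semicontinuous and $h$ is Lipschitz near $x$ with constant $L$, then
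$$\partial(g+h)(x)\subset\partial g(x)+B(0,L).\tag{2.1}$$
Every limiting normal is a limit of proximal normals at nearby points. Here $v$ is a *proximal normal* to $Q$ at $x$ if $\langle v,u-x\rangle\le C\|u-x\|^2$ for some $C$ and all $u\in Q$.

For $F:X\to Y$ we write $y^*\circ F=\langle y^*,F(\cdot)\rangle$. The *coderivative* of a continuous $F$ is
$$D^*F(x)(y^*)=\{x^*:\ (x^*,-y^*)\in N(\operatorname{Graph}F,(x,F(x)))\}.$$

The mean value theorem represents a given increment by a derivative. We need to represent a given derivative by an increment. This is not always possible, as $y^3$ at zero shows; see [15] for the question in one variable.

**Lemma 2.1.** *Let $\psi$ be $C^2$ near $y_0\in Y$, with Hessian of constant rank near $y_0$. Then for all sufficiently small $e\in Y$ there are points $y(e)$ such that $y(e)\to y_0$ as $e\to0$ and*
$$\psi(y(e)+e)-\psi(y(e))=\langle\nabla\psi(y_0),e\rangle .$$

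*Proof.* After a translation and subtraction of an affine function, we may assume that $y_0=0$, $\psi(0)=0$ and $\nabla\psi(0)=0$. Let $S=\ker\nabla^2\psi(0)$ and $T=S^\perp$. By the rank theorem, $C=\{y:\nabla\psi(y)=0\}$ is near zero a $C^1$ manifold with tangent space $S$ at zero. Thus $C$ is locally a graph over $S$, and $\psi$ vanishes on it. In particular, for small $e$ the affine space $T+e$ meets $C$ at a point which tends to zero with $e$.

For $\tau\in[0,1]$ consider the function on $T$
$$\psi_{\tau,e}(u)=(1-\tau)\psi(u)+\tau\psi(u+e).$$
For $e=0$ it equals $\psi|_T$, which has a nondegenerate critical point at zero. By the implicit function theorem, for small $e$ and all $\tau\in[0,1]$ it has exactly one critical point $u_e(\tau)$ in a fixed small neighborhood of zero. This point is $C^1$ in $\tau$ and tends to zero with $e$, uniformly in $\tau$.

By uniqueness, $u_e(0)=0$ and $u_e(1)+e\in C$. Hence $\mu(\tau)=\psi_{\tau,e}(u_e(\tau))$ vanishes at $0$ and at $1$. Since $u_e(\tau)$ is critical,
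$$\mu'(\tau)=\psi(u_e(\tau)+e)-\psi(u_e(\tau)).$$
By Rolle's theorem $\mu'(\tau)=0$ for some $\tau$, and we take $y(e)=u_e(\tau)$. □

## 3 The Problem and Its Critical Points

We consider the problem
$$(\mathbf P)\qquad\text{minimize}\quad f(x)\quad\text{s.t.}\quad F(x)\in Q,$$
where $f:X\to\mathbb R\cup\{\infty\}$, $F:X\to Y$ and $Q\subset Y$. A point $x$ is *feasible* if $f(x)<\infty$ and $F(x)\in Q$. Our standing assumption is the following.

**(A)** $f$ is lower semicontinuous, $Q$ is closed, and there is a closed convex cone $K\subset Y$ with $K\cap(-K)=\{0\}$ such that $Q-K\subset Q$ and
$$\lim_{u\to x}d(F(u)-F(x),K)=0\quad\text{for all }x\in X.\tag{3.1}$$

For $K=\{0\}$ this allows any continuous $F$ and any closed $Q$. For $K=\mathbb R^l_+\times\{0\}$ and $Q=-K$ it gives the problem with $l$ lower semicontinuous inequality constraints and finitely many continuous equality constraints. A constraint $x\in C$ with $C$ closed can be included in $f$.

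**Definition 3.1.** Let $x$ be feasible. A nonzero pair $(\lambda,y^*)\in\mathbb R_+\times Y$ is a *multiplier* at $x$ if $y^*\in N(Q,F(x))$ and there are sequences
$$(x_k,f(x_k),F(x_k))\to(x,f(x),F(x)),\qquad(\lambda_k,y_k^*)\to(\lambda,y^*),\qquad x_k^*\to0$$
such that $\lambda_k>0$ and
$$x_k^*\in\partial_F(\lambda_kf+y_k^*\circ F)(x_k).$$
If a multiplier exists, then $x$ is a *critical point* and $f(x)$ is a *critical value* of $(\mathbf P)$. The problem is *normal* if $\lambda>0$ for every multiplier at every feasible point.

The condition used in [9] is
$$y^*\in N(Q,F(x)),\qquad0\in\partial(\lambda f+y^*\circ F)(x).\tag{3.2}$$
We call it the condition with *fixed multipliers*. If $F$ is continuous and $\lambda>0$, then (3.2) implies that $(\lambda,y^*)$ is a multiplier: take $(\lambda_k,y_k^*)$ constant.

**Proposition 3.2.** *Assume (A), and let $F$ be locally Lipschitz. A pair $(\lambda,y^*)$ with $\lambda>0$ is a multiplier at a feasible $x$ if and only if it satisfies (3.2). If $f$ is also locally Lipschitz, the same is true for nonzero pairs with $\lambda=0$.*

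*Proof.* Let $(\lambda,y^*)$ be a multiplier with $\lambda>0$. The functions $f+(y_k^*/\lambda_k)\circ F$ and $f+(y^*/\lambda)\circ F$ differ by a function whose Lipschitz constant near $x$ tends to zero. By (2.1), the second function has limiting subgradients at $x_k$ which tend to zero. This gives (3.2). The converse was noted above.

If $f$ is locally Lipschitz and $\lambda=0$, the same argument applies to $\lambda_kf+y_k^*\circ F$ and $y^*\circ F$. Conversely, let $0\in\partial(y^*\circ F)(x)$. By (2.1), the functions $k^{-1}f+y^*\circ F$ have limiting subgradients at $x$ which tend to zero. It remains to approximate them by Fréchet subgradients. □

So for Lipschitz data our critical points and values are those of [9]. By [9, Theorem 2.3], normality then means that $x\mapsto F(x)-Q$ is metrically regular near $(x,0)$ for every feasible $x$, which is the definition given there. Without Lipschitz continuity, (3.2) ceases to be a necessary condition.

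**Example 3.3.** Let $X=Y=\mathbb R$, $Q=\{0\}$ and $\theta(x)=|x|^\gamma\operatorname{sign}x$, with $\gamma\in(0,1)$ rational. For $b\ne0$, the function $ax+b\theta(x)$ has no Fréchet subgradient at zero, and its derivative tends to infinity in absolute value as $x\to0$. Its limiting subdifferential at zero is therefore empty. For $b=0$ that subdifferential is $\{a\}$. Thus in both problems below no nonzero pair satisfies (3.2) at the solution $x=0$.

(i) $f=\theta$ and $F(x)=x$. The constraint is linear and regular, and only the cost is not Lipschitz. Read literally, with $0\cdot f=0$, the question of [9] therefore has a negative answer. This problem is not normal in the sense of Definition 3.1.

(ii) $f(x)=x$ and $F=\theta$. The relation $\lambda_k+y_k^*\theta'(x_k)\to0$ forces $y_k^*\to0$, and the multipliers are the pairs $(\lambda,0)$ with $\lambda>0$. This problem is normal, and $F$ is metrically regular as well.

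To see where the difficulty lies, recall the penalty proof of the multiplier rule, which goes back to [11]. Let $F$ be continuous and $\bar x$ a local solution. Minimizers $x_j$ of $f(x)+j\,d(F(x),Q)^2+\|x-\bar x\|^2$ on a small ball satisfy $(x_j,f(x_j))\to(\bar x,f(\bar x))$. Let $q_j$ be a point of $Q$ nearest to $F(x_j)$, and put $y_j^*=2j(F(x_j)-q_j)\in N_F(Q,q_j)$. For large $j$, the point $x_j$ is a local minimizer of
$$f(x)+\langle y_j^*,F(x)\rangle+j\|F(x)-F(x_j)\|^2+\|x-\bar x\|^2 .$$
If $F$ is locally Lipschitz, the third term is $o(\|x-x_j\|)$, so $2(\bar x-x_j)\in\partial_F(f+y_j^*\circ F)(x_j)$. Normalizing $(1,y_j^*)$, we see that $\bar x$ is critical. In particular, by Proposition 3.2, condition (3.2) is necessary in normal problems with Lipschitz $F$ and lower semicontinuous $f$.

If $F$ is merely continuous, the third term may be much larger than $\|x-x_j\|$, and the Lagrangian may have no subgradient at $x_j$ at all. We shall use definability to overcome this.

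## 4 O-minimality and Scalarization

We fix an o-minimal structure containing the semi-algebraic sets. This is a sequence of Boolean algebras of subsets of the spaces $\mathbb R^n$, stable under products and projections, whose members in $\mathbb R$ are the finite unions of points and intervals. Its members, and mappings whose graphs are members, are called *definable*. We need the following facts; see [4], and also [10] for (e).

(a) A set described by a first order formula involving definable sets is definable. A definable subset of $\mathbb R^m$ with empty interior is nowhere dense and has dimension less than $m$.

(b) A definable set-valued mapping has a definable selection on its domain.

(c) For every finite $r$, a definable mapping on an open set is $C^r$ on a dense open definable subset.

(d) If all sets of a definable family are finite, their cardinalities are bounded.

(e) A definable set has a finite partition into definable $C^1$ manifolds $M_i$ satisfying Whitney's condition (a): if $z_k\in M_i$, $z_k\to z\in M_j$ and $T_{z_k}M_i\to T$, then $T_zM_j\subset T$.

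The first lemma is a form of the projection formula of [1].

**Lemma 4.1.** *Let $A$ be closed and definable, $U$ open, and $g:U\to A$ a definable $C^1$ mapping. Then $N(A,g(u))$ is orthogonal to $\operatorname{Im}g'(u)$ for all $u$ in a dense open subset of $U$.*

*Proof.* Partition $A$ as in (e). A Fréchet normal to $A$ at $z\in M_i$ is orthogonal to $T_zM_i$. By Whitney's condition the same holds for limiting normals. By (a), the interiors of the sets $g^{-1}(M_i)$ have dense union in $U$, and on the $i$-th interior $\operatorname{Im}g'(u)\subset T_{g(u)}M_i$. □

The next lemma is the key step. It finds one point at which a function has a small subgradient for a whole open set of values of a parameter. The use of a proximal mapping at points of constant rank is suggested by the construction of active manifolds in [5].

**Lemma 4.2.** *Let $\varphi:X\times Y\to\mathbb R\cup\{\infty\}$ be lower semicontinuous and definable. Suppose that for each $x$ the function $\varphi(x,\cdot)$ is either identically $\infty$, or is finite and has a supergradient at every point. Let $\bar x$ be a local minimizer of $\varphi(\cdot,0)$ with finite value.*

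*Then for every $\varepsilon>0$ there are $x_0\in B(\bar x,\varepsilon)$, a nonempty open set $V\subset B(0,\varepsilon)$ in $Y$, a continuous mapping $a:V\to X$ and $\rho>0$ such that, for all $p\in V$ and $x\in B(x_0,\rho)$,*
$$\|a(p)\|\le\varepsilon,\qquad\varphi(x_0,p)\le\varphi(\bar x,0)+\varepsilon,\tag{4.1}$$
$$\varphi(x,p)\ge\varphi(x_0,p)+\langle a(p),x-x_0\rangle-\tfrac32\|x-x_0\|^2.\tag{4.2}$$

*Proof.* Let $D$ be a closed ball around $(\bar x,0)$ such that $\varphi(x,0)\ge\varphi(\bar x,0)$ whenever $(x,0)\in D$. Let $z_j=(x_j,p_j)$ minimize
$$\varphi_j(x,p)=\varphi(x,p)+\|x-\bar x\|^2+j\|p\|^2$$
on $D$. Since $\varphi$ is bounded below on $D$ and $\varphi_j(z_j)\le\varphi(\bar x,0)$, we have $p_j\to0$. Any cluster point $x'$ of $(x_j)$ satisfies $\varphi(x',0)+\|x'-\bar x\|^2\le\varphi(\bar x,0)$, so $x'=\bar x$. Thus $z_j\to(\bar x,0)$. Fix a large $j$.

For $w=(s,t)\in X\times Y$ choose, definably in $w$, a minimizer $z(w)=(\xi(w),\pi(w))$ of $\varphi_j(z)+\frac12\|z-w\|^2$ on $D$. Comparison with $z_j$ gives
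$$\|z(w)-w\|\le\|z_j-w\|,\qquad\varphi(z(w))\le\varphi(\bar x,0)+\tfrac12\|z_j-w\|^2.\tag{4.3}$$
By (c), every neighborhood of $z_j$ contains an open ball $W$ on which $z$ is $C^1$ and both $z'$ and $\xi'$ have constant rank. We take $W$ so close to $z_j$ that $z(W)$ lies in a compact subset of the interior of $D$.

The vector $z(w)$ is a subgradient at $w$ of the finite convex function
$$h(w)=\max_{z\in D}\big(\langle w,z\rangle-\tfrac12\|z\|^2-\varphi_j(z)\big).$$
As $z$ is continuous on $W$, it is the gradient of $h$ there. Hence $z'(w)$ is symmetric for $w\in W$.

Next, for $w=(s,t)\in W$, the vector $t-\pi(w)$ is a Fréchet subgradient of $\varphi_j(\xi(w),\cdot)$ at $\pi(w)$. This function also has a supergradient there, so it is differentiable at $\pi(w)$ and
$$t=\pi(w)+\nabla_p\varphi_j(z(w)).$$
Consequently $t$ is constant on each fiber of $z|_W$. By the rank theorem, $\ker z'(w)$ is the tangent space to the fiber through $w$. So $\ker z'(w)\subset X\times\{0\}$, and by symmetry
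$$\operatorname{Im}z'(w)=(\ker z'(w))^\perp\supset\{0\}\times Y.\tag{4.4}$$

Fix $w_0\in W$ and set $x_0=\xi(w_0)$. The set $W_0=\{w\in W:\xi(w)=x_0\}$ is a $C^1$ manifold with tangent space $\ker\xi'(w_0)$ at $w_0$. By (4.4), $\pi'(w_0)$ maps this space onto $Y$. Therefore $\pi|_{W_0}$ has a continuous right inverse $p\mapsto(s(p),t(p))$ on an open neighborhood $V$ of $\pi(w_0)$. In other words,
$$z(s(p),t(p))=(x_0,p)\quad\text{for all }p\in V.$$
By the definition of $z$, whenever $p\in V$ and $(x,p)\in D$,
$$\varphi(x,p)+\|x-\bar x\|^2+\tfrac12\|x-s(p)\|^2\ge\varphi(x_0,p)+\|x_0-\bar x\|^2+\tfrac12\|x_0-s(p)\|^2 .$$
This is (4.2) with $a(p)=s(p)-x_0-2(x_0-\bar x)$. A common $\rho$ exists by the choice of $W$. Finally, (4.3) gives (4.1) and the bounds on $x_0$ and $V$, provided that $j$ is large enough and $W$ is close enough to $z_j$. □

**Theorem 4.3.** *Let $f:X\to\mathbb R\cup\{\infty\}$, $F:X\to Y$ and $\psi:Y\to\mathbb R$ be definable. Assume that $f$ is lower semicontinuous and that $F$ satisfies (3.1) for a closed convex cone $K$. Assume that $\psi$ is continuous, has a supergradient at every point, and satisfies, for some $c>0$,*
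$$\psi(y+\kappa)\ge\psi(y)+c\|\kappa\|\quad\text{for all }y\in Y,\ \kappa\in K.\tag{4.5}$$
*Let $\bar x$ be a local minimizer of $f+\psi\circ F$ with finite value. Then there are sequences*
$$(x_k,f(x_k),F(x_k))\to(\bar x,f(\bar x),F(\bar x)),\qquad y_k\to F(\bar x),\qquad x_k^*\to0$$
*such that $\psi$ is differentiable at $y_k$ and*
$$x_k^*\in\partial_F\big(f+\nabla\psi(y_k)\circ F\big)(x_k).$$

For continuous $F$ we can take $K=\{0\}$, and (4.5) is then void.

*Proof.* Set $\varphi(x,p)=f(x)+\psi(F(x)+p)$. By (3.1), for each $x$ we can write
$$F(u)-F(x)=\kappa(u)+o(1)\quad\text{as }u\to x,\qquad\kappa(u)\in K.\tag{4.6}$$
Together with (4.5), this shows that $\varphi$ is lower semicontinuous. So Lemma 4.2 applies. Given $\varepsilon>0$, take $x_0$, $V$ and $a$ from that lemma. By (c), there is $p_0\in V$ such that near $y_0=F(x_0)+p_0$ the function $\psi$ is $C^2$ with Hessian of constant rank. Put $y^*=\nabla\psi(y_0)$ and $L=f+y^*\circ F$. We claim that
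$$a(p_0)\in\partial_FL(x_0).\tag{4.7}$$

It suffices to verify the subgradient inequality along sequences $u_i\to x_0$ for which $e_i=F(u_i)-F(x_0)$ either stays away from zero or tends to zero.

Suppose that $\|e_i\|\ge\delta>0$. By (4.5), $\langle y^*,\kappa\rangle\ge c\|\kappa\|$ on $K$. From (4.6) and lower semicontinuity of $f$ we obtain $\liminf(L(u_i)-L(x_0))\ge c\delta$, which is more than is required.

Suppose that $e_i\to0$. Lemma 2.1 provides $p_i\to p_0$ such that
$$\psi(F(x_0)+p_i+e_i)-\psi(F(x_0)+p_i)=\langle y^*,e_i\rangle .$$
For large $i$ we have $p_i\in V$, and (4.2) gives
$$L(u_i)-L(x_0)=\varphi(u_i,p_i)-\varphi(x_0,p_i)\ge\langle a(p_i),u_i-x_0\rangle-\tfrac32\|u_i-x_0\|^2 .$$
Since $a(p_i)\to a(p_0)$, this proves (4.7).

Now take $\varepsilon=1/k$ and denote the resulting $x_0,y_0,a(p_0)$ by $x_k,y_k,x_k^*$. Then $x_k\to\bar x$, $x_k^*\to0$ and $y_k-F(x_k)\to0$. By (4.6), $y_k=F(\bar x)+\kappa_k+o(1)$ with $\kappa_k\in K$. From (4.1) and (4.5),
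$$f(x_k)+c\|\kappa_k\|\le f(\bar x)+o(1).$$
As $f$ is lower semicontinuous, $\kappa_k\to0$ and $f(x_k)\to f(\bar x)$. Hence $y_k$ and $F(x_k)$ converge to $F(\bar x)$. □

As a first application we extend the formula $D^*F(x)(y^*)=\partial(y^*\circ F)(x)$, proved in [7] for Lipschitz $F$.

**Corollary 4.4.** *If $F:X\to Y$ is continuous and definable, then, with the upper limit in the sense of Painlevé and Kuratowski,*
$$D^*F(x)(y^*)=\limsup_{u\to x,\ v^*\to y^*}\partial_F(v^*\circ F)(u).$$

*Proof.* If $u^*\in\partial_F(v^*\circ F)(u)$, then $(u^*,-v^*)$ is a Fréchet normal to the graph at $(u,F(u))$. This gives the inclusion $\supset$.

The right side has closed graph as a function of $(x,y^*)$. So for the opposite inclusion we may assume that $(x^*,-y^*)$ is a proximal normal at $(x,F(x))$. Then $x$ minimizes $f+\psi\circ F$, where, for a suitable $C$,
$$f(u)=-\langle x^*,u\rangle+C\|u-x\|^2,\qquad\psi(y)=\langle y^*,y\rangle+C\|y-F(x)\|^2 .$$
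For the sequences of Theorem 4.3 we have $v_k^*=\nabla\psi(y_k)\to y^*$ and $x^*+x_k^*-2C(x_k-x)\in\partial_F(v_k^*\circ F)(x_k)$. □

## 5 Main Theorems

We call $(\mathbf P)$ *definable* if $f$, $F$, $Q$ and the cone $K$ in (A) are definable.

**Theorem 5.1.** *Let $(\mathbf P)$ be definable and satisfy (A). Then:*

*(i) every local solution of $(\mathbf P)$ is a critical point;*

*(ii) $f$ takes finitely many values on the set of points having a multiplier with $\lambda>0$.*

*In particular, if $(\mathbf P)$ is normal, then it has finitely many critical values, and they include the values of all its local solutions.*

*Proof.* (i) Let $\bar x$ be a local solution and $\bar y=F(\bar x)$. Take a closed ball $D$ around $\bar x$ such that $\bar x$ minimizes $f$ over the feasible points of $D$, and $d(F(x)-\bar y,K)\le1$ on $D$. Since $K$ is pointed, there is $b\in Y$ with $\langle b,\kappa\rangle\ge\|\kappa\|$ for all $\kappa\in K$. For $j=1,2,\dots$ set
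$$\psi_j(y)=\min_{q\in Q,\ \kappa\in K}\big(j\|y+\kappa-q\|^2+\|q-\bar y\|^2\big)+j^{-1}\langle b,y-\bar y\rangle .\tag{5.1}$$
The minimum is attained, $\psi_j$ is definable, and $\psi_j(\bar y)=0$. The function $\psi_j-j\|\cdot\|^2$ is finite and concave, so $\psi_j$ is continuous and has a supergradient everywhere. The minimum in (5.1) does not decrease when an element of $K$ is added to $y$. Thus (4.5) holds with $c=1/j$.

Let $u_j$ minimize the lower semicontinuous function $f(x)+\psi_j(F(x))+\|x-\bar x\|^2$ on $D$, so that
$$f(u_j)+\psi_j(F(u_j))+\|u_j-\bar x\|^2\le f(\bar x).\tag{5.2}$$
Let $(q_j,\kappa_j)$ attain the minimum in (5.1) for $y=F(u_j)$. As $\langle b,F(x)-\bar y\rangle\ge-\|b\|$ on $D$,
$$f(u_j)+j\|F(u_j)+\kappa_j-q_j\|^2+\|q_j-\bar y\|^2+\|u_j-\bar x\|^2\le f(\bar x)+\|b\|/j.\tag{5.3}$$
Since $f$ is bounded below on $D$, the sequence $(q_j)$ is bounded and $F(u_j)+\kappa_j-q_j\to0$. Passing to a subsequence, assume that $u_j\to u$ and $q_j\to q\in Q$. By (3.1), $F(u_j)=F(u)+\kappa_j'+o(1)$ with $\kappa_j'\in K$. Hence
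$$\kappa_j+\kappa_j'\to q-F(u),$$
and $F(u)\in Q-K\subset Q$. Also, (5.3) gives $f(u)+\|q-\bar y\|^2+\|u-\bar x\|^2\le f(\bar x)$. Thus $u$ is feasible, and it follows that $u=\bar x$, $q=\bar y$ and $f(u_j)\to f(\bar x)$. Moreover, $\|\kappa_j'\|\le\langle b,\kappa_j+\kappa_j'\rangle\to0$, so $F(u_j)\to\bar y$. By (5.2), $\limsup\psi_j(F(u_j))\le0$.

For large $j$ the point $u_j$ is interior to $D$. Apply Theorem 4.3 at $u_j$ to $f+\|\cdot-\bar x\|^2$, $F$ and $\psi_j$, and take a sufficiently distant term of the resulting sequences. We obtain $x_j$, $y_j$ and $y_j^*=\nabla\psi_j(y_j)$ such that
$$(x_j,f(x_j),F(x_j))\to(\bar x,f(\bar x),\bar y),\qquad y_j\to\bar y,\qquad\limsup\psi_j(y_j)\le0,$$
and
$$d\big(0,\partial_F(f+y_j^*\circ F)(x_j)\big)\to0.\tag{5.4}$$

Let $(\hat q_j,\hat\kappa_j)$ attain the minimum in (5.1) for $y=y_j$. The bound on $\psi_j(y_j)$ implies $\hat q_j\to\bar y$. Fixing $(q,\kappa)=(\hat q_j,\hat\kappa_j)$ in (5.1) gives a smooth majorant of $\psi_j$ which touches it at $y_j$. Therefore
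$$y_j^*=2j(y_j+\hat\kappa_j-\hat q_j)+b/j .$$
Minimality with respect to $q$ now yields
$$y_j^*-b/j-2(\hat q_j-\bar y)\in N_F(Q,\hat q_j).\tag{5.5}$$
Put $\lambda_j=(1+\|y_j^*\|)^{-1}$. Along a subsequence, $(\lambda_j,\lambda_jy_j^*)$ converges to a pair $(\lambda,y^*)$ with $\lambda+\|y^*\|=1$. Multiplying (5.4) and (5.5) by $\lambda_j$, we see that this pair is a multiplier at $\bar x$.

(ii) Let $\Gamma$ be the closure of $\{(x,f(x),F(x)):f(x)<\infty\}$. If $\lambda>0$ and $x^*\in\partial_F(\lambda f+y^*\circ F)(x)$, then $(x^*,-\lambda,-y^*)$ is a Fréchet normal to $\Gamma$ at $(x,f(x),F(x))$. So every multiplier $(\lambda,y^*)$ at a point $x$ satisfies
$$(0,-\lambda,-y^*)\in N\big(\Gamma,(x,f(x),F(x))\big).\tag{5.6}$$

The set of values in question is definable by (a). Suppose that it is infinite. Then it contains an interval. By (b) and (c), on a smaller open interval there is a definable curve $x(t)$ such that $f(x(t))=t$, each $x(t)$ has a multiplier with $\lambda>0$, and both $x(t)$ and $y(t)=F(x(t))$ are $C^1$.

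Apply Lemma 4.1 to the curves $(x(t),t,y(t))$ in $\Gamma$ and $y(t)$ in $Q$. For a suitable $t$, every multiplier at $x(t)$ satisfies
$$\lambda+\langle y^*,y'(t)\rangle=0,\qquad\langle y^*,y'(t)\rangle=0.$$
Hence $\lambda=0$, a contradiction. □

We turn to families of problems.

**Theorem 5.2.** *Let $f(x,p)$, $F(x,p)$ and $Q(p)$ be definable, with $p$ ranging over a definable set. Suppose that for every $p$ the problem with data $f(\cdot,p)$, $F(\cdot,p)$, $Q(p)$ is definable, satisfies (A) and is normal. Then the numbers of critical values of these problems have a common finite bound.*

*Proof.* Definition 3.1 can be written as a first order formula in $x$ and $p$. The sets of critical values therefore form a definable family. Each of them is finite by Theorem 5.1, and (d) applies. □

Example 3.3 showed that normality may fail, and that even in a normal problem the multipliers cannot always be kept fixed. We finally show that both phenomena are exceptional in the family
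$$(\mathbf P(p))\qquad\text{minimize}\quad f(x)\quad\text{s.t.}\quad F(x)-p\in Q,\qquad p\in Y.$$

**Theorem 5.3.** *Let $(\mathbf P)$ be definable and satisfy (A). There is a definable set $E\subset Y$ with $\dim E<\dim Y$ such that the following hold for every $p\notin E$.*

*(i) The problem $(\mathbf P(p))$ is normal, and at each critical point the multiplier is unique up to a positive factor.*

*(ii) If $F$ is continuous, then for every local solution $x$ of $(\mathbf P(p))$ there is $y^*$ such that*
$$y^*\in N_F(Q,F(x)-p),\qquad0\in\partial(f+y^*\circ F)(x).\tag{5.7}$$

*Proof.* The sets of parameters for which (i) or (ii) fails are definable. By (a), it is enough to show that neither has interior points.

(i) Suppose that (i) fails on a nonempty open set. On a smaller open set we can choose definably a critical point $x(p)$ of $(\mathbf P(p))$ which has either a multiplier with $\lambda=0$ or two multipliers that are not positively proportional. We may assume that $x(p)$, $v(p)=f(x(p))$ and $y(p)=F(x(p))$ are $C^1$.

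Replacing $F$ by $F-p$ changes each Lagrangian by a constant, so (5.6) remains valid. Apply Lemma 4.1 to the mappings $p\mapsto(x(p),v(p),y(p))\in\Gamma$ and $p\mapsto y(p)-p\in Q$. For a suitable $p$, every multiplier at $x(p)$ satisfies
$$\lambda\nabla v(p)+y'(p)^Ty^*=0,\qquad y'(p)^Ty^*-y^*=0 .$$
Thus $y^*=-\lambda\nabla v(p)$, and all multipliers are positive multiples of $(1,-\nabla v(p))$. This contradicts the choice of $x(p)$.

(ii) Let $F$ be continuous, and suppose that (ii) fails on an open ball $U$. For $p\in U$ choose definably a local solution $x(p)$ at which (5.7) has no solution $y^*$. Choose also definably $r(p)>0$ such that $x(p)$ minimizes $f$ over the feasible points of $(\mathbf P(p))$ in $B(x(p),r(p))$. Replacing $U$ by a smaller ball, we may assume that $x(p)$ and $v(p)=f(x(p))$ are $C^1$ and that, for some $r>0$,
$$r(p)\ge2r,\qquad\|x(p)-x(p')\|\le r\qquad\text{for all }p,p'\in U.$$
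If $q\in Q$, then $x$ satisfies the constraint of $(\mathbf P(F(x)-q))$. Hence, for every $p\in U$,
$$f(x)\ge v(F(x)-q)\quad\text{whenever }x\in B(x(p),r),\ q\in Q,\ F(x)-q\in U.\tag{5.8}$$

First take $x=x(p)$ in (5.8). We see that $q(p)=F(x(p))-p$ is a local maximizer on $Q$ of the function $q\mapsto v(F(x(p))-q)$. Therefore
$$y^*(p):=-\nabla v(p)\in N_F(Q,q(p)).$$
By the choice of $x(p)$, it follows that $0\notin\partial(f+y^*(p)\circ F)(x(p))$. Since $F$ is continuous, there is $\delta(p)>0$ such that
$$\|x^*\|\ge\delta(p)\quad\text{if}\quad x^*\in\partial_F(f+y^*(p)\circ F)(x),\quad\|x-x(p)\|+|f(x)-v(p)|<\delta(p).\tag{5.9}$$
We can choose $\delta(\cdot)$ definable. By (c), after shrinking $U$ once more, we have $\delta(p)\ge\delta>0$ on $U$.

Now fix $\bar p\in U$ and set $\bar x=x(\bar p)$, $\bar q=q(\bar p)$. Using a semi-algebraic $C^1$ cutoff function, take a definable $C^1$ function $\psi$ on $Y$ which equals $-v(y-\bar q)$ for $y$ near $F(\bar x)$. By (5.8) with $q=\bar q$ and continuity of $F$, the point $\bar x$ is a local minimizer of $f+\psi\circ F$.

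Let $x_k$, $y_k$, $x_k^*$ be given by Theorem 4.3 with $K=\{0\}$, and put $p_k=y_k-\bar q$. Then $p_k\to\bar p$, and $\nabla\psi(y_k)=y^*(p_k)$ for large $k$. Thus
$$x_k^*\in\partial_F(f+y^*(p_k)\circ F)(x_k),\qquad\|x_k-x(p_k)\|+|f(x_k)-v(p_k)|\to0 .$$
By (5.9) at $p_k$, we have $\|x_k^*\|\ge\delta$ for large $k$. This contradicts $x_k^*\to0$. □

**Remark 5.4.** Part (ii) of Theorem 5.3 is sharp in three respects.

*The exceptional set can have codimension one.* Let $X=Y=\mathbb R^m$, $Q=\{0\}$, $f(x)=x_1$ and $F(x)=(\theta(x_1),x_2,\dots,x_m)$, with $\theta$ from Example 3.3. Then (5.7) fails whenever $p_1=0$.

*The limiting subdifferential cannot be replaced by the Fréchet subdifferential.* Let $X=\mathbb R^2$, $Q=\{0\}\subset\mathbb R$, $F(x)=x_1+x_2^{1/3}$ and $f(x)=|x_2|-F(x)^2$. The solution of $(\mathbf P(p))$ is $(p,0)$. Restriction to the line $x_2=0$ shows that $0\in\partial_F(f+y^*F)(p,0)$ would force $y^*=2p$. But on the line $x_1=p$ the corresponding Lagrangian equals $p^2+|x_2|-|x_2|^{2/3}$, which has no Fréchet subgradient at $x_2=0$. This happens for every $p$.

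*Continuity of $F$ cannot be weakened to (A).* Let $X=Y=\mathbb R$, $Q=\mathbb R_-$ and $f(x)=x$, and let $F(x)=-1$ for $x\ge0$ and $F(x)=1$ for $x<0$. For every $p\in(-1,1)$ the solution is $x=0$ and $N(Q,F(0)-p)=\{0\}$, so (5.7) fails. Theorem 5.1 still applies, with $x_k=0$, $\lambda_k=1$ and $y_k^*=1/k$.
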